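\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\reals}{\mathbb{R}}

\title{Learning Smooth Distance Functions: A Short Proof via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning a smooth distance function on a compact subset of $\reals^p$ from triplet queries. Kumar and Dasgupta showed that a ranked cover of the space, with a Mahalanobis distance function at each center, yields a $(1+\omega)$-multiplicative approximation. We give a short, self-contained proof of their theorem, with the same hypotheses, the same distance model, the same order of cover radius, and a query bound at least as good. The proof clips the learned distance at the threshold where it switches from local to global. After this step, triplets with one distance on each side of the threshold need no separate treatment. With a finer cover, the same argument applies to smooth Bregman divergences, which need not satisfy the triangle inequality.
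\end{abstract}

\section{Introduction}

A system that retrieves or recommends objects for a user has to learn which objects that user regards as alike. The user's view can be modeled by a distance function $d$ on a space $\cX\subset\reals^p$. People compare distances more easily than they assign numbers to them. How many comparisons does it take to learn $d$?

\citet{KD} study this question in a query model. In every round,
\begin{itemize}
\item the learner presents three objects $x,y,z$, and
\item the user reports the sign of $d(x,y)-d(x,z)$.
\end{itemize}
The learner must eventually produce a distance function $d'$ that orders $d(x,y)$ and $d(x,z)$ correctly whenever one exceeds $1+\omega$ times the other, however small the two may be. Their main result reads as follows.

\paragraph{Informal theorem.} Let $0<\omega\le1$, and suppose that $\cX$ has an $\ell_2$ cover of radius $c(\omega/p)^{3/2}$ with $N$ centers, where $c$ depends on the regularity of $d$. Then such a $d'$ can be learned from $O(N^2\log N+Np^2\log\frac{2p}{\omega})$ queries.

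\medskip
The learned function has two parts. A local quadratic form $q$ is used up to a threshold $\theta$, and a table of ranks on the cover is used above it. The difficulty is to make the parts fit together. The original analysis treats triplets with two large distances, with two small distances, and with one of each. For the last kind, it extends the local analysis to an overlap zone reaching $40\kappa^3\theta$, where $\kappa$ is a condition number, and then splits into two further subcases.

We argue in the opposite direction, starting from $d'(x,y)\le d'(x,z)$, and use the identity
\[
\min\{d',\theta\}=\min\{q,\theta\}.
\]
The form $q$ approximates $d$ only locally. Its clipped version $\min\{q,\theta\}$, however, is a lower bound for $d$ on \emph{all} pairs, up to the scale of the form and a factor close to $1$. This one inequality controls $d(x,z)$ wherever $z$ lies, so the mixed case and the overlap zone disappear.

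We also shorten the estimation of the local forms. A bisection invariant and the polarization identity replace the original pivot search, the rank and conditioning analysis of a design matrix, the projection onto the semidefinite cone, and the separate noiseless and noisy analyses. The whole proof consists of two lemmas and a short concluding argument. The only outside results it uses are Taylor's theorem and the comparison bound for mergesort.

\section{Related Work}

\paragraph{Learning a distance function}
The theorem, the distance model and the outer algorithm are due to \citet{KD}, and theirs is the only earlier proof we know. We keep several of their ingredients and derive them here: sorting the cover, the quadratic growth bounds that come from Taylor's theorem, rounding to centers, and binary search along the directions $e_i+e_j$. Our contribution is the shorter analysis. Learning a metric from a given sample of triplets has been studied by \citet{SJ} and \citet{JMN}, and in a kernel setting by \citet{Tatli}. See \citet{Kulis} for a survey.

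\paragraph{Learning from comparisons}
\citet{JN} study adaptive triplet queries for embedding a finite set. In that literature, sorting the set around each of its points is a standard baseline \citep{APA}. In optimization, \citet{KNT} and \citet{ZL} estimate the direction of a gradient by comparing nearby function values. The latter work bisects for ratios of coordinates using comparisons that may err near the true value, and we use the same device for second derivatives.

\section{Preliminaries}

Throughout, $\cX\subset\reals^p$ is compact, $\|\cdot\|$ is the $\ell_2$ norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are to base $2$. We use the bound $|h^\top Bh|\le\|B\|_F\|h\|^2$ without comment.

\begin{definition}[distance function]
A distance function on $\cX$ is a map $d:\cX\times\cX\to\reals_{\ge0}$ that vanishes on the diagonal.
\end{definition}

\paragraph{Triplet queries}
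The query $(x,y,z)$ returns the label $\operatorname{sign}(d(x,y)-d(x,z))$. Queries may be chosen adaptively, and the learner aims for the following guarantee.

\begin{definition}[multiplicative approximation]\label{def:mult}
For $\omega>0$, a distance function $d'$ is a $(1+\omega)$-multiplicative approximation of $d$ if, for all $x,y,z\in\cX$,
\[
d(x,y)>(1+\omega)\,d(x,z)\implies d'(x,y)>d'(x,z).
\]
\end{definition}

\paragraph{Covers}
An $\epsilon$-cover is a finite set of centers $\cC\subset\cX$ such that every $x\in\cX$ has a nearest center $c(x)$ with $\|x-c(x)\|\le\epsilon$. The smallest size of such a cover is $\mathcal N(\cX,\epsilon,\ell_2)$.

\section{Learning the global and local parts via queries}

In this section, we describe the two kinds of information that the learner collects at each center.

\subsection{Ranking a finite cover}\label{sec:rank}

Let $\cC$ have $N$ elements. For each $c\in\cC$, put $c$ in position $0$ and mergesort the other centers by their distance from $c$, breaking ties arbitrarily. Let $R(c,a)$ be the position of $a$ in this list. Each sort makes at most $N\log N$ comparisons, and each comparison is one query. So $N^2\log N$ queries give a distance function $R$ on $\cC$ with
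\begin{equation}\label{eq:rank}
R(c,a)\le R(c,a')\implies d(c,a)\le d(c,a').
\end{equation}

\subsection{Smooth distance functions}

Fix constants $0<\lambda\le\Lambda$ and $M>0$, and put $\kappa=\Lambda/\lambda$ and $\delta=3\lambda/(2Mp^{3/2})$.

\begin{assumption}[local smoothness]\label{a:smooth}
For every $x\in\cX$, the function $d(x,\cdot)$ is defined, nonnegative and $C^3$ on a neighborhood of the closed ball of radius $\delta$ about $x$. Its third partial derivatives there have absolute value at most $M$.
\end{assumption}

\begin{assumption}[bounded eigenvalues]\label{a:eig}
For every $x\in\cX$, the Hessian $H_x^*$ of $d(x,\cdot)$ at $x$ satisfies $\lambda I\preceq H_x^*\preceq\Lambda I$.
\end{assumption}

\citet{KD} leave the radius in Assumption~\ref{a:smooth} unnamed, but their proof applies Taylor's bound out to radius $\delta$. A smaller common radius can be accommodated by enlarging $M$. As in their algorithm, the learner is given the constants in the assumptions, and it may query $(c,c+h,c+h')$ for small $h,h'\in\reals^p$, whether or not these points lie in $\cX$.

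\paragraph{Normalization}
Multiplying $d$ by $2/\lambda$ preserves all labels, as well as $\kappa$ and $\delta$. We therefore take $\lambda=2$ from now on, with all other constants rescaled accordingly. Put $A_x=\frac12H_x^*$ and $K=Mp^{3/2}/6$, so that
\[
I\preceq A_x\preceq\kappa I,\qquad K\delta=\tfrac12 .
\]
The function $d(x,\cdot)$ has its minimum value $0$ at $x$, so its gradient vanishes there. Its third-order Taylor remainder is at most $\frac M6\|h\|_1^3\le K\|h\|^3$ in absolute value. For $x\in\cX$ and $\|h\|\le\delta$, this gives
\begin{equation}\label{eq:taylor}
|d(x,x+h)-h^\top A_xh|\le K\|h\|^3,
\end{equation}
and hence
\begin{equation}\label{eq:growth}
\tfrac12\|h\|^2\le d(x,x+h)\le2\kappa\|h\|^2 .
\end{equation}

\subsection{Learning a local Mahalanobis distance function}

Labels can determine a Hessian only up to scale. The scale $s_c$ below is used in the analysis and is never needed by the learner. The proof is in Appendix~\ref{app:local}.

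\begin{lemma}\label{lem:local}
Suppose Assumptions~\ref{a:smooth} and~\ref{a:eig} hold, and let $c\in\cX$ and $0<\xi\le1$. With at most $p^2\log(6\kappa p/\xi)$ queries, the learner can find a symmetric matrix $H_c$ such that
\begin{equation}\label{eq:local}
\|H_c-A_c/s_c\|_F\le\xi\qquad\text{for some }s_c\in[1,\kappa].
\end{equation}
\end{lemma}

\begin{proof}[Proof outline]
Compare a small step along $u=(e_i+e_j)/2$ with a step of adjustable length along $e_1$. Bisection estimates $u^\top A_cu/(A_c)_{11}$, and polarization turns these numbers into matrix entries.
\end{proof}

\section{Multiplicative approximation via clipping}

We now combine the two parts and state the main result.

\subsection{$(1+\omega)$-multiplicative approximation of a smooth distance function}

\paragraph{Distance Model:}
A member of $\widehat{\mathcal M}(\theta)$ is specified by a cover $\cC$, a distance function $R$ on $\cC$, and matrices $H_c\succeq0$ for $c\in\cC$. Writing $q(x,y)=(y-x)^\top H_{c(x)}(y-x)$, it is the function\footnote{This is the form output by Algorithm~3 of \citet{KD}. Using $\sqrt q$ and $\sqrt\theta$ in place of $q$ and $\theta$ changes no triplet label.}
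\begin{equation}\label{eq:model}
d'(x,y)=\begin{cases}
q(x,y)&\text{if }q(x,y)\le\theta,\\
\theta+R(c(x),c(y))&\text{if }q(x,y)>\theta.
\end{cases}
\end{equation}

\begin{algorithm}[ht]
\caption{Learning a smooth distance function, after \citet{KD}}\label{alg:main}
\SetKwInOut{Given}{Given}
\SetKwInOut{Output}{Output}
\Given{Cover radius $\epsilon$, matrix accuracy $\xi$, threshold $\theta$.}
\Output{A member $d'$ of $\widehat{\mathcal M}(\theta)$.}
Take an $\epsilon$-cover $\cC$ with $N=\mathcal N(\cX,\epsilon,\ell_2)$ centers\;
Find a table $R$ satisfying \eqref{eq:rank}, as in Section~\ref{sec:rank}\;
For each $c\in\cC$, find a matrix $H_c$ satisfying \eqref{eq:local}, as in Lemma~\ref{lem:local}\;
Return the function $d'$ of \eqref{eq:model}.
\end{algorithm}

The remaining hypotheses involve two more constants, $L,\Delta>0$.

\begin{assumption}[Hessian continuity]\label{a:hess}
$\|H_x^*-H_{y}^*\|_F\le L\|x-y\|$ for all $x,y\in\cX$.
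\end{assumption}

\begin{assumption}[non-zero distances]\label{a:sep}
$d(x,y)\ge\Delta$ for all $x,y\in\cX$ with $\|x-y\|>\delta$.
\end{assumption}

\begin{assumption}[triangle inequality]\label{a:tri}
$d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z\in\cX$.
\end{assumption}

Symmetry of $d$ is not assumed. The complete proof of the theorem is in Appendix~\ref{app:main}.

\begin{theorem}[\citealp{KD}, Section~5.2]\label{thm:main}
Let $d$ satisfy Assumptions~\ref{a:smooth}--\ref{a:tri} on a compact set $\cX\subset\reals^p$. There are constants $C_1,C_2,C_3>0$, depending only on $\lambda,\Lambda,M,L,\Delta$, with the following property. Let $\omega>0$ and $w=\min\{\omega,1\}$, and choose positive parameters
\begin{equation}\label{eq:params}
\xi\le C_1w,\qquad \theta\le C_2\frac{w^2}{p^3},\qquad \epsilon\le C_3\sqrt{w\theta}.
\end{equation}
Then Algorithm~\ref{alg:main} returns a $(1+\omega)$-multiplicative approximation $d'\in\widehat{\mathcal M}(\theta)$ of $d$, using at most
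\[
N^2\log N+Np^2\log\frac{6\kappa p}{\xi}
\]
queries, where $N=\mathcal N(\cX,\epsilon,\ell_2)$. With equalities in \eqref{eq:params}, the radius is $\epsilon=C_3\sqrt{C_2}\,(w/p)^{3/2}$ and the bound is $N^2\log N+Np^2\log(108\kappa^2p/w)$.
\end{theorem}

\begin{proof}[Proof outline]
Suppose $d'(x,y)\le d'(x,z)$, and clip both sides at $\theta$. This shows that $d(x,z)$ is at least about $s_{c(x)}\min\{q(x,y),\theta\}$. If $q(x,y)\le\theta$, that quantity is about $d(x,y)$, as required. Otherwise the ranks give $d(x,y)\le d(x,z)$ up to a rounding error, and the same lower bound makes this error small relative to $d(x,z)$.
\end{proof}

\begin{remark}
For $\omega<1$, equalities in \eqref{eq:params} give the orders of $\xi$, $\theta$ and $\epsilon$ in the original statement, with $p$ in place of $p^2$ inside the logarithm. For $\omega\ge1$, the original takes $\theta$ of order $\omega^{-1}p^{-3}$ and $\epsilon$ of order $\omega^{-1/2}p^{-3/2}$, which \eqref{eq:params} also permits. Our correctness proof uses only \eqref{eq:rank} and \eqref{eq:local}, so it applies equally when lines 2 and 3 are carried out by the original subroutines.
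\end{remark}

\subsection{Distance functions without the triangle inequality}

Assumption~\ref{a:tri} is restrictive. Suppose $\cX$ contained a segment from $x$ to $x+h$ with $0<\|h\|\le\delta$. Cutting it into $n$ equal pieces and applying \eqref{eq:growth} would give $\frac12\|h\|^2\le2\kappa\|h\|^2/n$, which fails for large $n$. The hypotheses thus allow examples such as squared Euclidean distance on the vertices of a cube, but no domain with interior. Our proof does not exploit this restriction, and it also yields the following statement (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:holder}
In Theorem~\ref{thm:main}, replace Assumption~\ref{a:tri} by the condition that, for some $G,\alpha>0$,
\[
|d(x,y)-d(x',y')|\le G\max\{\|x-x'\|,\|y-y'\|\}^\alpha\qquad\text{for all }x,x',y,y'\in\cX .
\]
The approximation guarantee and the query bound then hold with the last condition of \eqref{eq:params} replaced by $\epsilon\le\min\{\sqrt\theta,\,(w\theta/(3G))^{1/\alpha}\}$.
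\end{corollary}

\begin{remark}
Let $\phi$ be $C^4$ with positive definite Hessian on an open convex set containing $\cX$. Its Bregman divergence $\phi(x)-\phi(y)-\nabla\phi(y)^\top(x-y)$ is jointly $C^3$, is positive off the diagonal, and has $H^*_x=\nabla^2\phi(x)$. By compactness, the corollary applies with $\alpha=1$ once $M$ is large enough. This includes KL divergence on distributions whose probabilities are bounded away from zero.
\end{remark}

\begin{remark}
\citet{KD} suggest such an extension, without proof, under a H\"older condition on the second argument alone. Some control of the first argument is needed as well. On $[0,1]$, take $d(x,x+h)=h^2+\sigma(x)h^3/10$ with arbitrary signs $\sigma(x)=\pm1$. This function satisfies Assumptions~\ref{a:smooth}--\ref{a:sep} and is uniformly Lipschitz in its second argument. For $\omega<2/29$, the triplets $(x,x+\frac13,x-\frac13)$ force the learner to determine $\sigma$ on all of $[\frac13,\frac23]$. Each query reveals at most one of these signs.
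\end{remark}

\appendix

\section{Learning a local Mahalanobis distance function}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $s_c=(A_c)_{11}\in[1,\kappa]$, $\gamma=\xi/(3p)$ and $\rho=\gamma/(4K\kappa^{3/2})$. Fix $i\le j$, and let
\[
u=\tfrac12(e_i+e_j),\qquad a_{ij}=u^\top A_cu/s_c\in[0,\kappa].
\]
For $t\in[0,\kappa]$, consider the query $(c,\,c+\rho\sqrt t\,e_1,\,c+\rho u)$. Both steps have length at most $\rho\sqrt\kappa\le\delta$, so \eqref{eq:taylor} gives
\[
\left|\frac{d(c,c+\rho\sqrt t\,e_1)-d(c,c+\rho u)}{s_c\rho^2}-(t-a_{ij})\right|\le2K\kappa^{3/2}\rho=\frac\gamma2 .
\]
A nonnegative label therefore implies $a_{ij}\le t+\gamma/2$, and a negative label implies $a_{ij}\ge t-\gamma/2$.

Starting from $[0,\kappa]$, query the midpoint $t$ of the current interval. Keep the lower half if the label is nonnegative, and the upper half otherwise. The number $a_{ij}$ always stays within $\gamma/2$ of the interval. After $\lceil\log(\kappa/\gamma)\rceil\le\log(6\kappa p/\xi)$ queries the interval has length at most $\gamma$, so its midpoint $\hat a_{ij}$ is within $\gamma$ of $a_{ij}$. There are at most $p^2$ pairs $i\le j$, which gives the query bound.

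By polarization,
\[
(A_c/s_c)_{ij}=2a_{ij}-\tfrac12(a_{ii}+a_{jj})\qquad(i\le j).
\]
Define the symmetric matrix $H_c$ by the same formula with $\hat a$ in place of $a$. Each entry is in error by at most $3\gamma$, so the Frobenius error is at most $3\gamma p=\xi$.
\end{proof}

\section{Learning a smooth distance function via clipping}\label{app:main}

In this appendix, we prove Theorem~\ref{thm:main} and Corollary~\ref{cor:holder}. In the normalization $\lambda=2$, the constants are
\[
C_1=\frac1{18\kappa},\qquad C_2=\frac{b^2}{2\kappa},\qquad C_3=\frac1{\sqrt{12\kappa}},\qquad\text{where } b=\min\Big\{\frac1{3M},\frac1{18L},\sqrt\Delta\Big\}.
\]
Put $\eta=w/3$ and $r=bw/p^{3/2}$. Substituting into \eqref{eq:params} gives
\begin{equation}\label{eq:small}
\max\{\kappa\xi,\,Lr,\,Kr\}\le\frac\eta6,\qquad 2\kappa\theta\le r^2\le\Delta,\qquad \epsilon\le r\le\delta,
\end{equation}
and also $4\kappa\epsilon^2\le\eta\theta$.

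\subsection{The clipped form is a global lower bound}

\begin{lemma}\label{lem:clip}
Suppose Assumptions~\ref{a:smooth}--\ref{a:sep} and \eqref{eq:small} hold. Then the matrices $H_c$ found by Algorithm~\ref{alg:main} are positive definite. Moreover, for all $x,y\in\cX$, with $s=s_{c(x)}$:
\begin{itemize}
\item[(a)] $s\min\{q(x,y),\theta\}\le(1+\eta)\,d(x,y)$;
\item[(b)] if $q(x,y)\le\theta$, then $(1-\eta)\,d(x,y)\le s\,q(x,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:local}, every center has $\|s_cH_c-A_c\|_F\le\kappa\xi\le\frac12$, and so $s_cH_c\succeq\frac12I$. Now write $c=c(x)$ and $h=y-x$.

If $\|h\|\le r$, pass from $sH_c$ to $A_c$, then to $A_x$ by Assumption~\ref{a:hess}, and then to $d$ by \eqref{eq:taylor}:
\[
|s\,q(x,y)-d(x,y)|\le(\kappa\xi+L\epsilon+Kr)\|h\|^2\le\frac\eta2\|h\|^2\le\eta\,d(x,y).
\]
The last step is \eqref{eq:growth}. Both (a) and (b) follow.

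If $\|h\|>r$, then $s\,q(x,y)>r^2/2\ge s\theta$, so (b) is vacuous. Also $d(x,y)\ge r^2/2\ge s\theta$, by \eqref{eq:growth} when $\|h\|\le\delta$ and by Assumption~\ref{a:sep} otherwise. This gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Section~\ref{sec:rank} and Lemma~\ref{lem:local} give the query bound, and $d'\in\widehat{\mathcal M}(\theta)$ by Lemma~\ref{lem:clip}.

By \eqref{eq:growth}, the distance between a point and its center is at most $2\kappa\epsilon^2$ in either direction. The triangle inequality along the paths $x,c(x),c(y),y$ and $c(x),x,y,c(y)$, together with $4\kappa\epsilon^2\le\eta\theta$, gives
\begin{equation}\label{eq:round}
|d(x,y)-d(c(x),c(y))|\le\eta\theta\qquad\text{for all }x,y\in\cX .
\end{equation}

We prove the contrapositive of the implication in Definition~\ref{def:mult}. Suppose $d'(x,y)\le d'(x,z)$, and let $s=s_{c(x)}\ge1$. By \eqref{eq:model} we have $\min\{d',\theta\}=\min\{q,\theta\}$. Clipping both sides at $\theta$ and applying Lemma~\ref{lem:clip}(a) therefore gives
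\begin{equation}\label{eq:key}
s\min\{q(x,y),\theta\}\le s\min\{q(x,z),\theta\}\le(1+\eta)\,d(x,z).
\end{equation}

If $q(x,y)\le\theta$, then \eqref{eq:key} and Lemma~\ref{lem:clip}(b) give
\[
d(x,y)\le\frac{1+\eta}{1-\eta}\,d(x,z).
\]

If $q(x,y)>\theta$, then \eqref{eq:key} gives $\theta\le(1+\eta)\,d(x,z)$. Whichever line of \eqref{eq:model} defines $d'(x,z)$, we have
\[
\theta+R(c(x),c(y))=d'(x,y)\le d'(x,z)\le\theta+R(c(x),c(z)).
\]
Hence $d(c(x),c(y))\le d(c(x),c(z))$ by \eqref{eq:rank}, and \eqref{eq:round} gives
\[
d(x,y)\le d(x,z)+2\eta\theta\le\big(1+2\eta(1+\eta)\big)\,d(x,z).
\]

Since $\eta\le\frac13$, both factors are at most $1+3\eta\le1+\omega$. Thus $d(x,y)\le(1+\omega)\,d(x,z)$. \qed

\subsection{Proof of Corollary~\ref{cor:holder}}\label{app:cor}

The triangle inequality and the last condition of \eqref{eq:params} were used only to obtain $\epsilon\le r$ and \eqref{eq:round}. The first now follows from $\epsilon\le\sqrt\theta\le r$. The second follows from the H\"older condition, because $G\epsilon^\alpha\le w\theta/3=\eta\theta$. \qed

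\end{document}
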